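\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Hil}{\mathbb{H}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}

\newtheorem{assume}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}

\begin{document}

\title{Relabelling any few examples among exponentially many:\\ the capacity of polynomial kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many examples in a large random sample can be given arbitrary new labels by a kernel machine whose output on all other examples stays small. For polynomials of degree $m$ in $n$ variables and a sample of size $N$, a volume argument limits this number to $O(n^m/\log(eN/n^m))$. We prove that the limit is attained for every fixed degree and all sample sizes from $n^m$ to $e^{cn}$, simultaneously for all choices of the examples, and with weights of optimal norm. The previous bound for $m=2$ was smaller by a logarithmic factor and needed spherical data or independent sub-Gaussian coordinates. We show that, for large samples, the restricted isometry method behind that bound stops at $(n/\log N)^m$. Apart from independence and boundedness, we assume only that two examples are exponentially unlikely to be close. This condition makes sense in any Hilbert space, so the result extends to powers of arbitrary kernels, including the Gaussian and Laplacian kernels.
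\end{abstract}

\section*{Notation}

\begin{itemize}
\item $[N]=\{1,\dots,N\}$, and $\log$ is the natural logarithm;
\item $\Hil$ is a real separable Hilbert space with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$, and $\Hil^{\otimes m}$ is its $m$-th Hilbert tensor power;
\item $\Ball(z,r)$ is the closed ball with centre $z$ and radius $r$, and $\Ball_n=\Ball(0,1)\subset\Real^n$;
\item for $a\in\Real^N$, the numbers $a^*_1\geq\dots\geq a^*_N$ are the $|a_i|$ in decreasing order, with ties ranked by index, and $a_S$ is $a$ with the entries outside $S$ set to zero;
\item $Q(W,r)=\sup_z P(\|W-z\|\leq r)$ is the concentration function of a random vector $W$;
\item $w(T)=\E\sup_{u\in T}(g,u)$ is the Gaussian width of a bounded set $T$, where $g$ is standard Gaussian in a finite-dimensional space containing $T$.
\end{itemize}

\section{Introduction}

A trained classifier which has been checked on a large collection of inputs is usually wrong on a few of them. A cheap alternative to retraining is to add a corrector to its output: a simple function which takes prescribed values on these few inputs and is small on all the others. The same task arises when a rare new class has to be added to an existing system. Stochastic separation theorems \cite{GT17,GGT21,GGMT26} explain why a single input can be handled in this way. For broad families of high-dimensional distributions, each point of an exponentially large sample is separated from the rest by a hyperplane. Separation of groups of points was studied in \cite{TGSR18}.

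The inputs to be corrected are not chosen at random, so one would like a guarantee for \emph{every} set of $k$ examples out of $N$. For linear correctors and Gaussian data in $\Real^n$, the largest such $k$ has order $n/\log(eN/n)$ \cite{CT05,DT09}. The classical way to increase capacity is to use polynomials of degree $m$, which have about $n^m$ coefficients. Cover's theorem \cite{Cover65} shows that these coefficients are fully used when a typical labelling of about $n^m$ points has to be realised. Are they still fully used when $N$ is far larger than $n^m$ and the few examples are chosen adversarially? In other words, is the capacity of order $n^m/\log(eN/n^m)$?

To our knowledge, this question has been open for every $m\geq2$. For $m=2$, Fengler and Jung \cite{FJ19}, building on \cite{ALPT11}, proved a restricted isometry property which gives $k$ of order $n^2/\log^2(eN/n^2)$. Their data are uniform on a sphere or have independent sub-Gaussian coordinates. Restricted isometry theorems for heavier tails \cite{GLPT17} need near-isotropic features and lose further logarithms. For general $m$ there are strong results on linear independence and conditioning of random tensors \cite{BV19,Ver20,BCPV19,Luh26}. These concern all $N$ feature vectors at once, and hence require $N=O(n^m)$.

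The lost logarithms matter most for the very large samples of stochastic separation theory, where $\log N$ is comparable with $n$. They cannot be recovered by a sharper restricted isometry theorem. We show in Proposition \ref{prop:barrier} that in a large sample some $O((n/\log N)^m)$ feature vectors are already ill-conditioned.

Here we answer the question affirmatively for every fixed $m$ and all $n^m\leq N\leq e^{cn}$ (Theorem \ref{thm:main} and Corollary \ref{cor:poly}). At the upper end of this range, any $cn^{m-1}$ examples can be relabelled, whereas restricted isometry gives only a bounded number. We need no independence of coordinates, isotropy, or density. The role of the dimension is played by a number $d$ such that two independent examples are close with probability at most $e^{-d}$. Raising a kernel to the power $m$ then gives capacity at least of order $d^m/\log(eN/d^m)$.

Section \ref{sec:prelim} states the problem and the upper bound. Section \ref{sec:main} contains the assumption on the data, the results and their proofs. Section \ref{sec:conclusion} lists what remains open.

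\section{Preliminaries and problem formulation}\label{sec:prelim}

Let $x_1,\dots,x_N$ be independent random elements of a measurable space $\mathcal X$. They need not be identically distributed. Let
\[
\phi:\mathcal X\to\Hil,\qquad \|\phi(x)\|\leq1,
\]
be a measurable feature map with kernel $\kappa(x,x')=(\phi(x),\phi(x'))$. For an integer $m\geq1$, the kernel $\kappa^m$ has feature map $\phi^{\otimes m}$. Its function space $\mathcal F_m$ consists of the functions
\[
f(x)=(\omega,\phi(x)^{\otimes m}),\qquad \omega\in\Hil^{\otimes m},
\]
and $\|f\|$ is the least norm of an $\omega$ representing $f$. We write
\[
\psi_i=\phi(x_i)^{\otimes m},\qquad \Psi a=\sum_{i=1}^N a_i\psi_i\quad(a\in\Real^N).
\]

\begin{rem}\label{rem:kernels}
For $\mathcal X=\Ball_n$ and $\phi(x)=(1,x)/\sqrt2\in\Real^{n+1}$, the space $\mathcal F_m$ consists of all polynomials of degree at most $m$. The Laplacian and Gaussian kernels $\exp(-\alpha\|x-x'\|^p)$, $p=1,2$, have the form $\kappa^m$ for every $m$, where $\kappa$ is the same kernel with $\alpha/m$ in place of $\alpha$.
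\end{rem}

\begin{problem}[Relabelling few examples]\label{prob:main}
Let $\mathcal F$ be a linear space of functions on $\mathcal X$, and let $\theta\in(0,1/2]$. Determine the largest $k\leq N$ such that for every $S\subset[N]$ with $|S|\leq k$ and every $y\in[-1,1]^S$ there is an $f\in\mathcal F$ with
\begin{equation}\label{eq:relabel}
f(x_i)=y_i\quad(i\in S),\qquad |f(x_j)|\leq\theta\quad(j\notin S).
\end{equation}
We call this number the \emph{capacity} of $\mathcal F$ on the sample.
\end{problem}

Both $S$ and $y$ may be chosen after the sample has been seen. Taking $y_i=1$ shows that $S$ is separated from all other examples by the threshold $f=3/4$. For $f\in\mathcal F_m$ the margin in the feature space is at least $1/(4\|f\|)$.

\begin{rem}[Upper bounds]\label{rem:upper}
On any sample, the capacity $k$ of a space of dimension $D_0$ satisfies
\begin{equation}\label{eq:upper}
k\leq D_0,\qquad k\log(eN/k)\leq3D_0 .
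\end{equation}
The first inequality holds because $k$ values can be prescribed freely. For the second, take $y_i=1$ and let $S$ range over the sets of size $k$. The vectors $(f(x_j))_{j\leq N}$ lie in the unit ball of a subspace of $\ell_\infty^N$ of dimension at most $D_0$, and are at least $1/2$ apart. The usual comparison of volumes gives $(N/k)^k\leq\binom Nk\leq5^{D_0}$.

Also, for $|S|=k$ some labels force $\|f\|\geq\sqrt k$ in $\mathcal F_m$. Indeed, averaging over signs gives $y\in\{-1,1\}^S$ with $\|\sum_{i\in S}y_i\psi_i\|\leq\sqrt k$, and then $k=\sum_{i\in S}y_if(x_i)\leq\sqrt k\,\|f\|$.
\end{rem}

The next section shows that both limits are attained up to constant factors.

\section{Main results}\label{sec:main}

We impose one condition on the data.

\begin{assume}\label{assume:collision}
There are $\varepsilon\in(0,1]$ and $d\geq1$ such that
\[
P\big(\|\phi(x_i)-\phi(x_i')\|\leq\varepsilon\big)\leq e^{-d}
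\]
for every $i$, where $x_i'$ is an independent copy of $x_i$.
\end{assume}

\begin{rem}\label{rem:examples}
Take $\phi(x)=x$. If $x_i\in\Ball_n$ has density at most $R^n$ times the uniform density, for any constant $R\geq1$, then the assumption holds with $\varepsilon=1/(eR)$ and $d=n$. If $x_i\in\{-n^{-1/2},n^{-1/2}\}^n$ and no point has probability above $2^{-\beta n}$, then it holds with $d=\beta n(\log2)/2$. It suffices to choose $\varepsilon=\varepsilon(\beta)$ so that Hamming balls of radius $\varepsilon^2n/4$ have at most $2^{\beta n/2}$ points. This covers the uniform distribution on any exponentially large subset of the Boolean cube.

Some condition of this kind is needed. If (\ref{eq:relabel}) holds with $S=\{i\}$ and $y_i=1$, then $\|\phi(x_i)-\phi(x_j)\|\geq1/(2m\|f\|)$ for all $j\neq i$.
\end{rem}

Unless stated otherwise, $c,C,c_0,c_1,\dots$ are positive constants depending only on $m$ and $\varepsilon$. The values of $c$ and $C$ may change between statements.

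The solution of Problem \ref{prob:main} is Theorem \ref{thm:main} in Section \ref{sec:relabel}, which can be read first. It rests on two results. Section \ref{sec:smallball} shows that a sum of $s$ feature vectors is spread out like a random vector of dimension $\min\{sd,d^m\}$. Section \ref{sec:hull} deduces that the remaining examples cannot cancel such a sum cheaply. Finally, Section \ref{sec:barrier} establishes the limit of restricted isometry arguments.

\subsection{Sums of few examples in tensor powers}\label{sec:smallball}

We start with Gaussian tensors and expose their factors one at a time, as is customary in this subject (cf.\ \cite{Ver20,BCPV19}). For an integer $q\geq1$ put $t_q=\lceil q^{m-1}/2\rceil$.

\begin{lem}[Gaussian tensors]\label{lem:gauss}
For all $m,K\geq1$ there is $\delta=\delta(m,K)\in(0,1)$ with the following property. Let $q\geq1$, $1\leq t\leq t_q$ and $|b_1|,\dots,|b_t|\geq1$, and let $g_{i,l}$ be independent $N(0,I_q/q)$ vectors. Then
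\[
Q\Big(\sum_{i=1}^tb_i\,g_{i,1}\otimes\dots\otimes g_{i,m},\ \delta\sqrt t\Big)\leq e^{-Ktq}.
\]
\end{lem}

{\it Proof of Lemma \ref{lem:gauss}.} We first prove a claim by induction on $l\geq0$. For all $\beta,K'>0$ there is $h>0$, independent of $q$, such that
\begin{equation}\label{eq:claim}
P\big((z,Hz)<h^2\big)\leq e^{-K'q}
\end{equation}
whenever $z=g_1\otimes\dots\otimes g_l$ has independent $N(0,I_q/q)$ factors, $0\preceq H\preceq I$, and $\tr H\geq\beta q^l$.

For $l=0$ we have $z=1$ and can take $h^2=\beta$. For $l\geq1$ define a symmetric matrix $H'$ by $(v,H'v)=(g_1\otimes v,H(g_1\otimes v))$. Then
\[
0\preceq H'\preceq\|g_1\|^2I,\qquad \tr H'=q^{l-1}(g_1,Bg_1),
\]
where the normalised partial trace $B$ satisfies $0\preceq B\preceq I_q$ and $\tr B\geq\beta q$. Since $1+\tau\lambda\geq(1+\tau)^\lambda$ for $\lambda\in[0,1]$ and $\tau>0$, Markov's inequality gives
\[
P\big((g_1,Bg_1)\leq1/\tau\big)\leq e^{q/2}\det(I+\tau B)^{-1/2}\leq e^{q/2}(1+\tau)^{-\beta q/2}.
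\]
It also gives $P(\|g_1\|^2>\tau)\leq2^{q/2}e^{-\tau q/4}$. Choose $\tau=\tau(\beta,K')$ so that both bounds are at most $e^{-(K'+2)q}$. Outside these two events, apply the induction hypothesis to $H'/\tau$ with parameters $\tau^{-2}$ and $K'+2$. As $3e^{-2q}<1$, this proves (\ref{eq:claim}).

Write the sum in the lemma as $W=\sum_ib_i\,z_i\otimes g_{i,m}$, and let $h_i$ be the distance from $z_i$ to the span of $z_1,\dots,z_{i-1}$. This span has dimension at most $q^{m-1}/2$. Applying (\ref{eq:claim}) to the projection onto its orthogonal complement, we find $h=h(m,K)$ with
\[
P(h_i<h\mid z_1,\dots,z_{i-1})\leq e^{-(K+2)q}.
\]
Let $e_i$ be the Gram--Schmidt vectors of the $z_i$, omitting indices with $h_i=0$. For a fixed tensor $\xi$, the component of $W-\xi$ in $e_i\otimes\Real^q$ equals $b_ih_ig_{i,m}$ plus a function of $z_1,\dots,z_t$ and of the $g_{j,m}$ with $j>i$. For $g\sim N(0,I_q/q)$ and any $\lambda$ and $v$,
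\[
\E\exp\big(-\tfrac{\tau q}2\|\lambda g-v\|^2\big)\leq(1+\tau\lambda^2)^{-q/2}.
\]
Integrating over $g_{1,m},g_{2,m},\dots$ in this order, and then over the $z_i$, we obtain
\[
\E\exp\big(-\tfrac{\tau q}2\|W-\xi\|^2\big)\leq\E\prod_{i=1}^t(1+\tau h_i^2)^{-q/2}
\leq\big(e^{-(K+2)q}+(1+\tau h^2)^{-q/2}\big)^t.
\]
For a sufficiently large $\tau=\tau(m,K)>1$ this is at most $e^{-(K+1)tq}$. Hence $P(\|W-\xi\|^2\leq t/\tau)\leq e^{-Ktq}$, and we take $\delta=\tau^{-1/2}$. $\square$

We pass to general data by a random projection followed by a little smoothing. The second-moment computation in Step 1 below is of the kind used to prove Marstrand's projection theorem \cite{Mat95}.

\begin{thm}[Spreading of sums]\label{thm:smallball}
There are $\eta,\gamma\in(0,1)$ and $d_0$, depending only on $m$ and $\varepsilon$, with the following property. Let Assumption \ref{assume:collision} hold with $d\geq d_0$. Let $J\subset[N]$ have size $s$, where $1\leq s\leq d^m$, and let $1\leq|b_i|\leq8$ for $i\in J$. Then
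\begin{equation}\label{eq:smallball}
Q\Big(\sum_{i\in J}b_i\psi_i,\ \eta\sqrt s\Big)\leq\exp\big(-\gamma\min\{sd,d^m\}\big).
\end{equation}
\end{thm}

{\it Proof of Theorem \ref{thm:smallball}.} Fix the following parameters in the order shown:
\[
A=e(5/\varepsilon)^m,\quad \delta=\delta(m,12+\log A),\quad \eta=\frac\delta4,\quad \sigma=\frac{\delta}{2^{m+5}},\quad q=\Big\lfloor\frac d{m\log(3/\sigma)}\Big\rfloor .
\]
Composing $\phi$ with an orthogonal projection cannot decrease the left-hand side of (\ref{eq:smallball}). Along finite-rank projections increasing to the identity, the probabilities in Assumption \ref{assume:collision} decrease to their original values. We may therefore suppose that $\Hil$ is finite-dimensional and that these probabilities are at most $2e^{-d}$.

Let $G_1,\dots,G_m:\Hil\to\Real^q$ be matrices with $N(0,1/q)$ entries, and let $g_{i,l}\sim N(0,I_q/q)$. All these variables are independent of each other and of the sample. Put $G=(G_1,\dots,G_m)$ and
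\[
u_{i,l}=G_l\phi(x_i)+\sigma g_{i,l},\qquad U_i=u_{i,1}\otimes\dots\otimes u_{i,m}.
\]
Given $G$, the tensors $U_i$ are independent.

\emph{Step 1: comparison with a Gaussian law.} Let $p_i$ be the conditional density of $(u_{i,1},\dots,u_{i,m})\in\Real^{mq}$ given $G$. Let $p_0$ be the density of $N(0,4I_{mq}/q)$, and set $\chi_i=\int p_i^2/p_0$.

Write $p_i^2$ as an expectation over $x_i$ and $x_i'$, rescale the coordinates by $\sqrt q$, and average over $G$ first. The $mq$ rows of $G$ are independent, so
\[
\E\chi_i=\E\,Z^{mq},\qquad Z=\int_\Real\nu(t,t)\sqrt{8\pi}\,e^{t^2/8}\,dt .
\]
Here, for fixed $x_i,x_i'$, the function $\nu$ is the density of the Gaussian pair
\[
X=(g,\phi(x_i))+\sigma\zeta,\qquad X'=(g,\phi(x_i'))+\sigma\zeta',
\]
where $g,\zeta,\zeta'$ are independent and standard Gaussian. Put $\Delta=\|\phi(x_i)-\phi(x_i')\|$. The value $\nu(t,t)$ is the density of $X-X'$ at zero, which is $(2\pi(\Delta^2+2\sigma^2))^{-1/2}$, times the conditional density of $X$ at $t$ given $X=X'$. The conditional law is centred Gaussian with variance at most $2$, so the conditional mean of $e^{X^2/8}$ is at most $\sqrt2$. Thus $Z\leq3/\max\{\Delta,\sigma\}$, and by the choice of $q$,
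\[
\E\chi_i\leq(3/\varepsilon)^{mq}+2e^{-d}(3/\sigma)^{mq}\leq(5/\varepsilon)^{mq}.
\]

Call $G$ \emph{good} if $\chi_i\leq A^q$ for all $i\in J$. By Markov's inequality, $G$ is good with probability at least $1-d^me^{-q}$, which is at least $3/4$ if $d_0$ is large.

Fix a good $G$ and a set $J'\subset J$ of size $t\leq t_q$. By the Cauchy--Schwarz inequality, an event concerning the $u_{i,l}$ with $i\in J'$ has probability at most $A^{tq/2}$ times the square root of its probability under the product of $t$ copies of $p_0$. Lemma \ref{lem:gauss}, with coefficients $2^mb_i$, now gives
\begin{equation}\label{eq:block}
Q\Big(\sum_{i\in J'}b_iU_i,\ \delta\sqrt t\Big)\leq e^{-6tq}.
\end{equation}

\emph{Step 2: adding blocks.} We use a theorem of Bobkov and Chistyakov \cite{BC14}. If $L$ independent random vectors in $\Real^p$ have densities bounded by $M$, then their sum has a density bounded by $(e/L)^{p/2}M$.

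Let $W_1,\dots,W_L$ be independent vectors in $\Real^p$ with $Q(W_j,r)\leq\alpha$. Add independent vectors $V_j$ distributed uniformly in $\Ball(0,r)$. Each $W_j+V_j$ has density at most $\alpha/\mathrm{vol}\,\Ball(0,r)$, and $\|\sum_jV_j\|\leq2r\sqrt L$ with probability at least $3/4$. Consequently,
\[
Q\Big(\sum_jW_j,\ r\sqrt L\Big)\leq\tfrac43\,Q\Big(\sum_j(W_j+V_j),\ 3r\sqrt L\Big)\leq\tfrac43(3\sqrt e)^p\alpha\leq e^{2p}\alpha .
\]

If $s>t_q$, apply this to $L=\lfloor s/t_q\rfloor$ disjoint blocks of size $t_q$ in $J$. Here $p=q^m$, $r=\delta\sqrt{t_q}$ and $Lt_q\geq s/2$, and (\ref{eq:block}) allows $\alpha=e^{-3p}$. The remaining independent summands do not increase $Q$. If $s\leq t_q$, use (\ref{eq:block}) directly. In both cases, conditionally on a good $G$,
\begin{equation}\label{eq:projected}
Q\Big(\sum_{i\in J}b_iU_i,\ \delta\sqrt{s/2}\Big)\leq\exp(-\min\{sq,q^m\}).
\end{equation}

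\emph{Step 3: return to the original features.} Let $\Gamma=G_1\otimes\dots\otimes G_m$, so that $\E\|\Gamma v\|^2=\|v\|^2$ for every $v\in\Hil^{\otimes m}$. Given $G$ and the sample, the differences $U_i-\Gamma\psi_i$ are independent and centred. Given only the sample,
\[
\E\|U_i-\Gamma\psi_i\|^2=(\|\phi(x_i)\|^2+\sigma^2)^m-\|\phi(x_i)\|^{2m}\leq2^m\sigma^2.
\]
Fix $\xi$, and let $E$ be the event $\|\sum_{i\in J}b_i\psi_i-\xi\|\leq\eta\sqrt s$. For every sample in $E$,
\[
\E\Big\|\sum_{i\in J}b_iU_i-\Gamma\xi\Big\|^2\leq s(\eta^2+64\cdot2^m\sigma^2)\leq\delta^2s/8 .
\]
Hence, given any such sample, with probability at least $1/2$ the matrices $G$ are good and this norm is at most $\delta\sqrt{s/2}$. Conditioning on $G$ instead and using (\ref{eq:projected}), we get
\[
P(E)\leq2\exp(-\min\{sq,q^m\}).
\]
Since $q\geq\max\{2,cd\}$ for large $d_0$, this proves (\ref{eq:smallball}). $\square$

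\subsection{Few examples against the convex hull of the rest}\label{sec:hull}

For a compact convex set $T$ in a finite-dimensional space and $v\in T$, put $w_T(v,\rho)=w(T\cap\Ball(v,\rho))$. We say that $v$ is \emph{$(\rho,\lambda)$-flat} if
\[
w_T(v,\rho)-w_T(v,7\rho/8)\leq\lambda\rho .
\]
The next lemma says that there are few flat points. It combines the growth inequality from Talagrand's proof of the majorising measure theorem \cite{Tal92} with the concavity of local widths, used for least squares in \cite{Cha14}.

\begin{lem}[Flat points]\label{lem:flat}
There is an absolute constant $C_0$ such that the $(\rho,\lambda)$-flat points of $T$ in any ball of radius $R$ can be covered by at most $\exp((16\lambda R/\rho)^2)$ balls of radius $C_0\rho$.
\end{lem}

{\it Proof of Lemma \ref{lem:flat}.} Let $v_1,\dots,v_L$ be a maximal family of flat points in the ball with mutual distances greater than $C_0\rho$. Order them so that $w_T(v_i,\rho)$ is smallest for $i=1$. The variables
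\[
Y_i=\sup\{(g,u-v_i):u\in T\cap\Ball(v_i,\rho)\}
\]
are $\rho$-Lipschitz functions of $g$ with means $w_T(v_i,\rho)$. Gaussian concentration gives $\E\max_i(\E Y_i-Y_i)\leq\rho\sqrt{2\log L}$. For large $C_0$, Sudakov's minoration gives $\E\max_i(g,v_i)\geq3\rho\sqrt{\log L}$ (see \cite{Tal14} for both facts). Therefore
\[
w_T(v_1,\rho+2R)\geq\E\max_i\big[(g,v_i)+Y_i\big]\geq w_T(v_1,\rho)+\rho\sqrt{\log L}.
\]
The function $w_T(v_1,\cdot)$ is concave, because $T$ is convex and $w$ is linear under Minkowski combinations. By flatness, its slope beyond $\rho$ is at most $8\lambda$. Hence $\rho\sqrt{\log L}\leq16\lambda R$. By maximality, the balls $\Ball(v_i,C_0\rho)$ form the required cover. $\square$

We can now prove a robust null space property, in the terminology of \cite{FR13}. Large groups of coefficients are treated by Maurey's random rounding \cite{Pis81}, as in \cite{Oli16,LM17}. Using rounding for the small groups too would cost $\sqrt{\log N/d}$ for each of about $\log d$ group sizes. Lemma \ref{lem:flat} lets us pay this cost only once.

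\begin{thm}[No cheap cancellation]\label{thm:nsp}
Let Assumption \ref{assume:collision} hold, put $D=d^m$, and let $N\geq D$. With probability at least $1-e^{-cd}$, for all $k\in[N]$ and all $a\in\Real^N$,
\begin{equation}\label{eq:nsp}
\sum_{i=1}^ka_i^*\leq C\sqrt k\,\|\Psi a\|+\theta_k\|a\|_1,\qquad
\theta_k=C\left(\sqrt{\frac{k\log(eN/D)}D}+\sqrt{\frac{\log(eN)}d}\right).
\end{equation}
\end{thm}

{\it Proof of Theorem \ref{thm:nsp}.} The inequality is trivial if $\theta_k\geq1$. By enlarging $C$ we may thus assume that $k\leq D$ and $\log(eN)\leq c_0d$, where $c_0$ is as small as we wish. In particular, $d\geq1/c_0$ is large.

It suffices to treat $a\in N^{-2}\mathbb Z^N$ with $\|a\|_1\leq1$, with $\theta_k$ in place of $\theta_k\|a\|_1$. Indeed, rounding a vector of unit $\ell_1$ norm towards zero changes it by at most $1/N$ in $\ell_1$. The resulting errors in (\ref{eq:nsp}) are $O(\sqrt k/N)=O(d^{-1/2})$.

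Theorem \ref{thm:smallball} will be used in the following form. Suppose that $b\in\Real^N$ is fixed, $1\leq|J|\leq D$, and $0<\beta\leq|b_i|\leq8\beta$ on $J$. Then, conditionally on the examples outside $J$,
\begin{equation}\label{eq:use}
Q\big(\Psi b,\ \eta\beta\sqrt{|J|}\big)\leq\exp(-\gamma\min\{|J|d,D\}).
\end{equation}

\emph{Step 1: selecting levels.} A \emph{level} is a power of two $s$ with $1\leq s\leq k$. Let $I_s(a)$ be the set of indices whose rank in $a$ lies in $(s/2,s]$, and put
\[
\mu_s=sa_s^*,\qquad r_s=\sqrt s\,a_s^* .
\]
We use a standard selection device from chaining \cite{Tal14}. Let $\pi(s,t)=\max\{s/t,t/s\}^{1/4}$, and call $s$ \emph{dominant} if $\mu_t\leq\pi(s,t)\mu_s$ for all levels $t$.

For a given $t$, any $s$ maximising $\mu_s/\pi(s,t)$ is dominant, because $\pi(u,t)\leq\pi(u,s)\pi(s,t)$. It also satisfies $\mu_t\leq\mu_s/\pi(s,t)$. Since $\sum_{j\in\mathbb Z}2^{-|j|/4}<12$,
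\begin{equation}\label{eq:dominant}
\sum_{i=1}^ka_i^*\leq\sum_t\mu_t\leq12\sum_{s\ \mathrm{dominant}}\mu_s .
\end{equation}
As $2^{5/4}<3$ and $2^{-1/4}<7/8$, every dominant level $s$ satisfies
\begin{equation}\label{eq:regular}
a_s^*\leq|a_i|\leq3a_s^*\ \text{ for }i\in I_s(a),\qquad r_t\leq\tfrac78r_s\ \text{ for all levels }t>s.
\end{equation}

\emph{Step 2: levels $s\geq D/d$.} Let $M=\lfloor c_1D/\log(eN/D)\rfloor$ and
\[
\mathcal N=\{b\in M^{-1}\mathbb Z^N:\|b\|_1\leq2\}.
\]
If $c_1$ is small and $c_0\leq c_1$, then $M\geq1$ and
\[
|\mathcal N|\leq\binom{2N+2M}{2M}\leq(2eN/M)^{2M}\leq e^{\gamma D/4}.
\]
Consider all pairs of a vector $b\in\mathcal N$ and a power of two $s\in[D/d,D]$ such that $b_s^*>0$ and $|b_i|\leq8b_s^*$ on $I_s(b)$. Apply (\ref{eq:use}) with $J=I_s(b)$. Outside an event of probability at most $(1+\log_2D)e^{-\gamma D/4}$, every such pair satisfies
\begin{equation}\label{eq:net}
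\|\Psi b\|>\eta\,b_s^*\sqrt{s/2}.
\end{equation}

Fix a sample with this property, a vector $a$, and a dominant level $s\geq D/d$. If $a_s^*\leq2/M$, then $r_s^2=\mu_sa_s^*\leq2/M$. Otherwise, round each $a_i$ independently and without bias to one of the two neighbouring multiples of $1/M$. The rounded entry $b_i$ has $\E|b_i|=|a_i|$ and variance at most $|a_i|/M$, so
\[
\E\big[\|b\|_1+M\|\Psi(b-a)\|^2\big]\leq2 .
\]
Some outcome therefore has $b\in\mathcal N$ and $\|\Psi(b-a)\|\leq\sqrt{2/M}$. Moreover, $|b_j^*-a_j^*|\leq1/M<a_s^*/2$ for all $j$. By (\ref{eq:regular}), we have $b_s^*\geq a_s^*/2$ and $|b_i|\leq7b_s^*$ on $I_s(b)$, so (\ref{eq:net}) applies.

In either case $r_s\leq C(\|\Psi a\|+M^{-1/2})$. Since $\mu_s=\sqrt s\,r_s$ and the sum of $\sqrt s$ over all levels is at most $4\sqrt k$,
\begin{equation}\label{eq:large}
\sum_{s\geq D/d,\ s\ \mathrm{dominant}}\mu_s\leq C\sqrt k\,\|\Psi a\|+C\sqrt{\frac{k\log(eN/D)}D}.
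\end{equation}

\emph{Step 3: an event for the levels $s<D/d$.} Let $s<D/d$ be a power of two. A \emph{head} of size $s$ is a vector $h\in N^{-2}\mathbb Z^N$ with support $S$ of size $s$, such that $\|h\|_1\leq1$ and $|h_i|\leq3h_s^*$ on $I=I_s(h)$. Put $c_2=\eta/(2C_0+2)$ and
\[
T(h)=(1-\|h\|_1)\conv\{\pm\psi_j:j\notin S\},\qquad r=\sqrt s\,h_s^*,\qquad\rho=c_2r,\qquad\lambda_s=\frac{c_2}{64}\sqrt{\frac{\gamma sd}8}.
\]
We claim that, with high probability,
\begin{equation}\label{eq:noflat}
\text{for every head $h$, no $(\rho,\lambda_s)$-flat point $v$ of $T(h)$ satisfies }\|\Psi h+v\|\leq\rho .
\end{equation}

For every sample there are signs with $\|\sum_{i\in I}\pm h_i\psi_i\|^2\leq\sum_{i\in I}h_i^2\leq9r^2$. Taking the larger of the two sign classes, we find a set $J\subset I$ with $|J|\geq s/4$ and
\begin{equation}\label{eq:halves}
\|\Psi h-z_J\|\leq3r,\qquad\text{where }z_J=\Psi h_{S\setminus J}+\Psi h_{I\setminus J}.
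\end{equation}
It is therefore enough to fix $h$ and $J$, and to bound the probability that (\ref{eq:halves}) holds and a point $v$ violating (\ref{eq:noflat}) exists.

Condition on the examples outside $J$. This fixes both $T(h)$ and $z_J$. Any such $v$ lies in $\Ball(-z_J,4r)$. By Lemma \ref{lem:flat}, the flat points in this ball are covered by at most $e^{\gamma sd/8}$ balls of radius $C_0\rho$. Hence $\Psi h$ must lie in one of at most $e^{\gamma sd/8}$ fixed balls of radius
\[
(C_0+1)\rho=\eta r/2\leq\eta h_s^*\sqrt{|J|}.
\]
By (\ref{eq:use}), each of these balls has probability at most $e^{-\gamma sd/4}$. The probability in question is thus at most $e^{-\gamma sd/8}$.

For a given $s$ there are at most $(4N^3)^s$ pairs $(h,J)$, and this is at most $e^{\gamma sd/16}$ if $c_0$ is small. So (\ref{eq:noflat}) fails with probability at most $\sum_{s\geq1}e^{-\gamma sd/16}$.

\emph{Step 4: summing the levels $s<D/d$.} Fix a sample satisfying (\ref{eq:noflat}) and a vector $a$, and put $\rho_s=c_2r_s$. The levels with $\rho_s\leq\|\Psi a\|$ contribute at most $4c_2^{-1}\sqrt k\,\|\Psi a\|$ to $\sum_s\mu_s$. Let $s_1<\dots<s_L$ be the dominant levels below $D/d$ with $\rho_s>\|\Psi a\|$.

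Let $S_s$ be the set of the $s$ highest-ranked indices of $a$, and define
\[
\mathcal K_s=\{\Psi b:\ b_{S_s}=a_{S_s},\ \|b\|_1\leq1\},\qquad F_s(\rho)=w\big(\mathcal K_s\cap\Ball(\Psi a,\rho)\big).
\]
The sets $\mathcal K_s$ decrease with $s$ and contain $\Psi a$.

For $s=s_j$, the vector $h=a_{S_s}$ is a head by (\ref{eq:regular}), and $\mathcal K_s=\Psi h+T(h)$. The point $v=\Psi(a-h)$ belongs to $T(h)$, and $\|\Psi h+v\|=\|\Psi a\|<\rho_s$. By (\ref{eq:noflat}), $v$ is not flat. Since Gaussian width is invariant under translations,
\[
F_s(\rho_s)-F_s(7\rho_s/8)>\lambda_s\rho_s=c_3\sqrt d\,\mu_s .
\]
By (\ref{eq:regular}) and the nesting of the sets, $F_{s_j}(7\rho_{s_j}/8)\geq F_{s_{j+1}}(\rho_{s_{j+1}})$. Widths are non-negative, so the sum telescopes:
\[
c_3\sqrt d\sum_{j=1}^L\mu_{s_j}\leq w\big(\conv\{\pm\psi_i:i\in[N]\}\big)\leq\sqrt{2\log(2N)}.
\]
Together with (\ref{eq:dominant}) and (\ref{eq:large}), this gives (\ref{eq:nsp}). The exceptional events of Steps 2 and 3 depend neither on $a$ nor on $k$, and their total probability is at most $e^{-\gamma d/32}$ for large $d$. $\square$

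\subsection{Relabelling with powers of a kernel}\label{sec:relabel}

\begin{thm}[Relabelling few examples]\label{thm:main}
Let Assumption \ref{assume:collision} hold, let $N\geq d^m$ and $\theta\in(0,1/2]$, and suppose that
\begin{equation}\label{eq:conditions}
\log(eN)\leq c\,\theta^2d,\qquad 1\leq k\leq\frac{c\,\theta^2d^m}{\log(eN/d^m)} .
\end{equation}
Then the following statements hold with probability at least $1-e^{-cd}$.
\begin{enumerate}
\item For every $S\subset[N]$ with $|S|\leq k$ and every $y\in[-1,1]^S$, there is a function $f=\sum_{j=1}^N\alpha_j\kappa(x_j,\cdot)^m$ which satisfies (\ref{eq:relabel}) and has $\|f\|\leq C\sqrt k$.
\item For every $a\in\Real^N$ with at most $k$ non-zero entries and every $z,\tau$ with $\|z-\Psi a\|\leq\tau$, each minimiser $\hat a$ of $\|b\|_1$ subject to $\|z-\Psi b\|\leq\tau$ satisfies $\|\hat a-a\|_1\leq C\sqrt k\,\tau$.
\end{enumerate}
\end{thm}

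{\it Proof of Theorem \ref{thm:main}.} Both parts follow from (\ref{eq:nsp}) by standard arguments (cf.\ \cite{FR13}). For small $c$, conditions (\ref{eq:conditions}) give $\theta_k\leq\theta/2\leq1/4$. Extend $y$ by zero to $[N]$. On the event of Theorem \ref{thm:nsp}, for every $a\in\Real^N$,
\[
(y,a)\leq\|a_S\|_1\leq\frac{C\sqrt k\,\|\Psi a\|+\theta_k\|a_{[N]\setminus S}\|_1}{1-\theta_k}\leq2C\sqrt k\,\|\Psi a\|+\theta\|a_{[N]\setminus S}\|_1 .
\]
The right-hand side is the support function of the compact convex set
\[
\{\Psi^*\omega+u:\ \|\omega\|\leq2C\sqrt k,\ u_S=0,\ \|u\|_\infty\leq\theta\}\subset\Real^N,
\]
where $(\Psi^*\omega)_j=(\omega,\psi_j)$. Hence $y$ belongs to this set. Projecting the corresponding $\omega$ onto the span of the $\psi_j$ gives the function in part 1.

For part 2, let $u=\hat a-a$ and let $S$ be the support of $a$. From $\|\hat a\|_1\leq\|a\|_1$ we get $\|u_{[N]\setminus S}\|_1\leq\|u_S\|_1$. Also $\|\Psi u\|\leq2\tau$. Thus (\ref{eq:nsp}) gives
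\[
\tfrac12\|u\|_1\leq\|u_S\|_1\leq2C\sqrt k\,\tau+\tfrac14\|u\|_1,
\]
and the bound follows. $\square$

\begin{rem}
A function as in part 1 is found by minimising $\|f\|^2$ subject to (\ref{eq:relabel}), which is a convex quadratic programme in $N$ variables. Part 2 says that the $m$-th moment tensor of any $k$ members of a known population reveals those members through a convex programme.
\end{rem}

\begin{cor}[Capacity of polynomials]\label{cor:poly}
Fix $m\geq1$ and $\varepsilon,\beta\in(0,1]$. There are $c,C>0$, depending only on these numbers, with the following property. Let $n\geq C$ and $n^m\leq N\leq e^{cn}$. Let $x_1,\dots,x_N\in\Ball_n$ be independent, with $P(\|x_i-x_i'\|\leq\varepsilon)\leq e^{-\beta n}$. With probability at least $1-e^{-cn}$, the capacity $k^*$ of the polynomials of degree at most $m$, for $\theta=1/2$, satisfies
\[
\frac{c\,n^m}{\log(eN/n^m)}\leq k^*\leq\frac{C\,n^m}{\log(eN/n^m)} .
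\]
\end{cor}

{\it Proof of Corollary \ref{cor:poly}.} For the lower bound, apply Theorem \ref{thm:main} with $\phi(x)=(1,x)/\sqrt2$, scale $\varepsilon/\sqrt2$ and $d=\beta n$. For the upper bound, apply (\ref{eq:upper}) with $D_0=\binom{n+m}m\leq(2n)^m$:
\[
k^*\log(eN/n^m)=k^*\log(eN/k^*)+k^*\log(k^*/n^m)\leq(3+m)(2n)^m.\quad\square
\]

\begin{cor}[Gaussian and Laplacian kernels]\label{cor:gauss}
Fix $m\geq1$, $\alpha,\varepsilon>0$ and $p\in\{1,2\}$. There are $c,C>0$, depending only on these numbers, with the following property. Let $d\geq C$ and $d^m\leq N\leq e^{cd}$. Let $x_1,\dots,x_N$ be independent vectors in a Euclidean space of any dimension, with $P(\|x_i-x_i'\|\leq\varepsilon)\leq e^{-d}$. With probability at least $1-e^{-cd}$, any $k\leq d^{m-1}$ examples can be relabelled, with $\theta=1/2$, by a function of norm at most $C\sqrt k$ for the kernel $\exp(-\alpha\|x-x'\|^p)$.
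\end{cor}

{\it Proof of Corollary \ref{cor:gauss}.} Take $\kappa$ as in Remark \ref{rem:kernels}. Its feature map has unit norm, and
\[
\|\phi(x)-\phi(x')\|^2=2-2\exp(-\alpha\|x-x'\|^p/m)
\]
is strictly increasing in $\|x-x'\|$. So Assumption \ref{assume:collision} holds at a scale depending only on $m,\alpha,\varepsilon,p$. For $k\leq d^{m-1}$, the first condition in (\ref{eq:conditions}) implies the second. $\square$

\subsection{The limit of restricted isometry}\label{sec:barrier}

Restricted isometry, and its one-sided version in \cite{LM17}, require $\|\Psi b\|\geq c\|b\|$ for all $k$-sparse $b$. The following result shows that this fails far below the capacity, for any choice of polynomial features.

\begin{prop}\label{prop:barrier}
Let $x_1,\dots,x_N$ be independent and uniform on $\{-1,1\}^n$, where $3\leq N\leq e^n$. Let $\psi$ be any polynomial map of degree at most $m$ from this cube into the unit ball of a Hilbert space. For every integer $1\leq t\leq\sqrt{N-1}$,
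\[
\E\min_b\Big\|\psi(x_1)-\sum_{j\geq2}b_j\psi(x_j)\Big\|^2\leq\frac{C_m}t\Big(\frac n{\log N}\Big)^m,
\]
where $b$ ranges over the vectors with at most $t$ non-zero entries and $C_m$ depends only on $m$.
\end{prop}

{\it Proof of Proposition \ref{prop:barrier}.} Condition on $x_1$. Put $N'=N-1$ and $\rho=\sqrt{(\log N')/(2n)}\leq1$. For $\tau\in[0,1]$ let
\[
p_\tau(x)=\prod_{l=1}^n\big(1+\tau x^{(l)}x_1^{(l)}\big),
\]
which is a probability density with respect to the uniform measure. The map $\tau\mapsto\E\,p_\tau(x)\psi(x)$ is a polynomial of degree at most $m$, equal to $\psi(x_1)$ at $\tau=1$. Lagrange extrapolation from the nodes $\tau_l=l\rho/m$, $0\leq l\leq m$, gives
\[
\psi(x_1)=\E\,v(x)\psi(x),\qquad v=\sum_l\lambda_lp_{\tau_l},\qquad\sum_l|\lambda_l|\leq\Lambda=(m+1)(m/\rho)^m .
\]
We have $\E|v|\leq\Lambda$ and $\E v^2\leq\Lambda^2(1+\rho^2)^n\leq\Lambda^2\sqrt{N'}$. The weights $a_j=v(x_j)/N'$, $j\geq2$, therefore satisfy
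\[
\E\Big\|\psi(x_1)-\sum_{j\geq2}a_j\psi(x_j)\Big\|^2\leq\frac{\Lambda^2}{\sqrt{N'}},\qquad\E\|a\|_1^2\leq2\Lambda^2 .
\]
Sampling $t$ indices with probabilities $|a_j|/\|a\|_1$ gives an unbiased $t$-term estimate of $\sum_ja_j\psi(x_j)$ with variance at most $\|a\|_1^2/t$. The total mean squared error is at most $3\Lambda^2/t$. $\square$

Thus, for large $n$ and $N>n^{2m}$, any fixed lower isometry constant is violated with probability close to one once the sparsity is a large multiple of $(n/\log N)^m$. For the same data, scaled by $n^{-1/2}$, and $N\leq e^{cn}$, Corollary \ref{cor:poly} gives capacity of order $n^m/\log N$.

\section{Conclusion}\label{sec:conclusion}

For every fixed degree, we have determined up to constant factors how many examples of a random sample a polynomial can relabel while staying small on the others. The answer, $n^m/\log(eN/n^m)$, is as large as it can be for any function space of that dimension. It holds for samples of up to exponential size and for all bounded data whose collision probability at one fixed scale is exponentially small in $n$. For a general kernel, the same lower bound holds with the collision exponent $d$ in place of $n$.

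Three questions remain. Our constants deteriorate quickly with $m$, so the results do not cover degrees growing with the dimension. We have not identified the sharp constant in the capacity, or the largest admissible exponent $c$ in $N\leq e^{cn}$. Finally, the upper bound (\ref{eq:upper}) uses the requirement that $|f|$ be small on the other examples. If only the sign of a polynomial is prescribed, our lower bound still applies, but we have not proved a matching upper bound.

\end{document}
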